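\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{ON-OFF Privacy for Past and Future Requests\\ When the Markov Chain Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ON-OFF privacy, a user repeatedly downloads the latest message of one of $N$ sources. The server must learn nothing about future requests, or about past requests made with privacy ON. The requests form a Markov chain, and existing schemes are built from its exact transition matrix. We determine the cost of not knowing this matrix.

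For any $N$ and any horizon $T$, we construct one scheme that looks one request ahead and leaks at most $\delta$ under every transition matrix. For each matrix with positive entries, its total download exceeds the known-matrix optimum by $O(\sqrt{T\log(T/\delta)})$ messages. For $\delta\le T^{-2}$, any fixed window, and privacy ON only at the start, we prove the matching lower bound $\Omega(\min\{T,\sqrt{T\log(1/\delta)}\})$ at every positive matrix. It holds even if privacy is required only in a neighborhood of that matrix. Perfect privacy over an open set of matrices forces the user to download everything at all times. For perfect privacy over two positive candidate matrices, with privacy ON only at the start, we find the exact asymptotic rate.
\end{abstract}

\section{Introduction}

A user who wants to hide every request from a single server has to download the whole database \cite{Chor}. Most users care about only some of their requests, and would like to pay only for those. The difficulty is that requests are correlated, so an unprotected request can betray a protected one.

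Naim, Ye and El Rouayheb formalized this situation as ON-OFF privacy \cite{NYE}, with Markov requests. In \cite{YNE}, which is our starting point, the same authors required that future requests be protected too. They found the optimal download rate for $N=2$ sources and showed that a lookahead of one request suffices. For general $N$, they later expressed the optimum as a linear program and gave efficiently computable bounds \cite{TIFS}. Related work treats privacy of the past alone \cite{TIT}, multiple servers \cite{IPIR}, and redaction of correlated records \cite{Geno,SST}.

These schemes assume that the law of the data is known. They randomize with probabilities that exactly cancel the correlation, so an error in the model damages privacy itself. A real user does not know his/her own transition matrix, and the server may well have the better estimate. The natural hope is to learn the matrix from the requests and eventually reach the optimal rate. However, the data available for learning are the same data that are being protected and partly disclosed.

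In this paper, we determine how far this hope can be realized, for any number of sources. With perfect privacy it fails completely: if the matrix is only known to lie in an open set, the user must always download all $N$ messages. A tiny leakage $\delta$ changes the answer. We construct a scheme that is private for all matrices and, for every positive matrix, downloads $O(\sqrt{T\log(T/\delta)})$ more messages in $T$ steps than the optimal scheme for that matrix. We prove that this order is optimal when $e^{-T}\le\delta\le T^{-2}$. The obstruction is that rate-optimal queries would carry more information about the matrix than the requests do. When there are only two candidate matrices, this principle gives the exact rate.

Requiring privacy over a class of distributions is the viewpoint of Pufferfish privacy \cite{KM}, for which noise-adding mechanisms for Markov chains are given in \cite{SWC}. The effect of designing a mechanism from an estimated distribution is analyzed in \cite{Diaz}. To our knowledge, no nontrivial ON-OFF scheme for an unknown chain, and no converse beyond the known-chain one, was available. Our scheme removes the unknown parameter by conditioning on a sufficient statistic. This idea is classical in randomness extraction \cite{vN,Elias}, and has been used for steganography \cite{RR} and knockoffs \cite{HJ}. We combine it with the inductive privacy argument of \cite{YNE}. The converse uses a change of measure, as in regret lower bounds \cite{LR}. Its main new ingredient is a strict variance inequality for the ON-OFF linear program.

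\section{Problem Formulation}

We use the model of \cite{YNE}. A server stores $N\ge2$ sources indexed by $\cN=\{1,\dots,N\}$. At each time, each source generates a fresh, independent, uniformly distributed message, and all messages have the same length. At time $t$ the user wants the current message of source $X_t$. The requests form a Markov chain with transition matrix $M$ and a fixed initial distribution $p_0$ of full support. We call $M$ \emph{positive} if all its entries are positive. We write $[t]=\{0,\dots,t\}$, and logarithms are natural.

The privacy modes $F_t\in\{\text{ON},\text{OFF}\}$ form a fixed sequence with $F_0=\text{ON}$, and both parties learn $F_t$ at time $t$. The protected times at time $t$ are
\[
\cB_t=\{i\le t:F_i=\text{ON}\}\cup\{i:i\ge t+1\}.
\]

A \emph{scheme} with horizon $T$ and finite window $\omega\ge1$ computes the query $Q_t$, $t\in[T]$, from $X_{[t+\omega]}$, $F_{[t]}$ and local randomness. It is not given $M$. Queries take values in the family $\cQ$ of nonempty subsets of $\cN$, and the server returns the messages in $Q_t$. Thus the rate at time $t$ is $R_t=1/\E_M|Q_t|$. Coded answers do not help, since replacing a query by the set of messages decodable from its answer increases neither the download nor the leakage \cite{NYE,TIT}. There are two constraints.
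\begin{enumerate}
\item Decodability: $X_t\in Q_t$ always.
\item Privacy: the scheme is \emph{$\delta$-private for $M$} if
\[
I_M(X_{\cB_t};Q_{[t]})\le\delta\quad\text{for all }t\in[T].
\]
It is \emph{perfectly private} if $\delta=0$.
\end{enumerate}
Note that $\delta$ bounds the total leakage about all protected requests together.

\begin{definition}
A distribution $\mu$ on $\cQ$ \emph{covers} a distribution $p$ on $\cN$ if there is a pair $(X,Q)$ with $X\sim p$, $Q\sim\mu$ and $X\in Q$. It covers a channel $P$ with output alphabet $\cN$ if it covers every row of $P$. Let
\[
C(P)=\min\{\E_\mu|Q|:\mu\text{ covers }P\}.
\]
\end{definition}

The pairs $(P,\mu)$ such that $\mu$ covers $P$ form a compact convex set. Let $1_\cN$ denote the point mass at the query $\cN$. For $0\le\epsilon\le1$,
\begin{equation}\label{eq:margin}
\mu\text{ covers }p\ \text{ and }\ p'\ge(1-\epsilon)p\quad\Longrightarrow\quad(1-\epsilon)\mu+\epsilon1_\cN\text{ covers }p',
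\end{equation}
because the mass $p'-(1-\epsilon)p$ can be assigned to the query $\cN$.

For positive $M$ with stationary distribution $\pi$, define the channels
\[
P_k((a,b),x)=\frac{M^k(a,x)M(x,b)}{M^{k+1}(a,b)}\quad(k\ge0),\qquad
M^*(b,x)=\frac{\pi(x)M(x,b)}{\pi(b)}.
\]
We have $P_k((a,b),x)=M^*(b,x)(1+O(\xi^k))$ for some $\xi<1$, so \eqref{eq:margin} gives
\begin{equation}\label{eq:mix}
C(P_k)=C(M^*)+O(\xi^k).
\end{equation}

Let $\tau(t)$ be the last ON time not exceeding $t$. When $M$ is known, the optimal perfectly private download at time $t$ is $C(P_{t-\tau(t)})$, and one scheme attains it for all $t$ \cite{YNE,TIFS}. We measure a scheme by its \emph{excess download}
\[
\Delta(M)=\sum_{t=0}^T\big(\E_M|Q_t|-C(P_{t-\tau(t)})\big).
\]

\section{Main results}

\begin{theorem}\label{thm:main}
(a) For all $N\ge2$, $T\ge2$ and $0<\delta<1$, there is a scheme with $\omega=1$, depending only on $(N,T,\delta)$, with the following properties for every sequence of modes. It is $\delta$-private for every transition matrix, and for every positive $M$,
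\[
\Delta(M)\le K\sqrt{T\log(T/\delta)},
\]
where $K$ depends only on $M$.

(b) Fix a positive $M$, a neighborhood $\mathcal M$ of $M$ among transition matrices, and a window $\omega$. Suppose that privacy is ON only at time $0$. There are $c_0>0$ and $T_0$ such that, for all $T\ge T_0$ and $0\le\delta\le T^{-2}$, every scheme that is $\delta$-private for all matrices in $\mathcal M$ satisfies
\[
\Delta(M)\ge c_0\min\big\{T,\sqrt{T\log(1/\delta)}\big\}.
\]
\end{theorem}

Since $\Delta(M)\le NT$ always, the two parts match up to constants in the setting of (b). We prove them in Sections~\ref{sec:ach} and~\ref{sec:conv}.

The next two theorems concern perfect privacy. The first shows that a single unknown parameter, the user's tendency to repeat a request, rules out any saving. It also allows a \emph{training record}: a private sample path of the same chain with $n$ transitions, independent of the requests and available from the start.

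\begin{theorem}\label{thm:perfect}
Let $M$ be positive and let $M_s=(1-s)I+sM$. Consider any modes and any finite window. Suppose that a scheme with a training record of $n$ transitions is perfectly private for $M_s$ for infinitely many $s\in(0,1]$. Let $J$ be the number of times $t\le T$ with $Q_t\ne\cN$. If $n=0$, then $J=0$ almost surely. If $n\ge1$, then
\[
\E_MJ\le Kn\log(2+T/n),
\]
where $K$ depends only on $M$ and $p_0$.
\end{theorem}

For positive $M\ne M'$, let $D(M\|M')=\sum_{x,y}\pi(x)M(x,y)\log\frac{M(x,y)}{M'(x,y)}$ be the divergence rate, and define
\begin{equation}\label{eq:two}
C(M|M')=\min\big\{\E_\mu|Q|:\ \mu\text{ covers }M^*,\ \nu\text{ covers }M'^*,\ D(\mu\|\nu)\le D(M\|M')\big\}.
\end{equation}

\begin{theorem}\label{thm:two}
Let $M\ne M'$ be positive, fix $\omega$, and suppose that privacy is ON only at time $0$. Over all schemes that are perfectly private for both matrices, the infimum of $\frac1T\sum_{t=1}^T\E_M|Q_t|$ tends to $C(M|M')$ as $T\to\infty$. One sequence of schemes with $\omega=1$ attains both $C(M|M')$ under $M$ and $C(M'|M)$ under $M'$.
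\end{theorem}

\begin{example}
Let $N=2$, and let the chain switch sources with probability $\alpha\le\frac12$. Then $\mu$ covers $M^*$ exactly when each singleton has probability at most $\alpha$, so $C(M^*)=2-2\alpha$. An optimal scheme shows the server a coin of bias $2\alpha$ at each step, namely whether $|Q_t|=1$. The user observes only a coin of bias $\alpha$, which is less informative about $\alpha$.

Take the candidates $\alpha=\frac12$ and $\alpha'=\frac14$, and let $d$ be the binary divergence. Then $C(M|M')=2-r$, where $r>\frac12$ solves $d(r\|\frac12)=d(\frac12\|\frac14)$. This gives $C(M|M')\approx1.24$. A user with independent requests soon becomes almost certain that they are independent, but must keep downloading about $1.24$ messages per step rather than one.
\end{example}

\begin{remark}
In the setting of Theorem~\ref{thm:main}(b), the known-matrix rate is asymptotically attainable if and only if $\log(1/\delta)=o(T)$.
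\end{remark}

\begin{remark}
Every nonempty open set of matrices contains a family as in Theorem~\ref{thm:perfect}. A training record with $n\to\infty$ and $n=o(T)$ determines $M$ with vanishing error, yet the average download under perfect privacy is still $N-o(1)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}: Achievability}\label{sec:ach}

We first change parameters. Let
\[
\beta_a(x)=\frac{M(a,x)M(x,1)}{M^2(a,1)},\qquad\eta=\min_{a,x}\beta_a(x).
\]
Thus $\beta_a$ is the law of a request that is preceded by $a$ and followed by $1$. If $M^2(a,1)=0$, let $\beta_a$ be a point mass. Then $\eta>0$ exactly when $M$ is positive. In that case, put
\[
A(a,x)=\frac{\beta_a(x)}{\beta_a(1)}=\frac{M(a,x)M(x,1)}{M(a,1)M(1,1)}.
\]
The extra factors telescope along a path. Hence, given its two endpoints, a path has probability proportional to $\prod_iA(x_i,x_{i+1})$. We also have
\begin{equation}\label{eq:eta}
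M(a,x)\ge\eta^3\quad\text{for all }a,x.
\end{equation}
To see this, let $h(x)=1/M(x,1)$, so that $M(a,x)=\beta_a(x)h(x)/\sum_y\beta_a(y)h(y)$. The denominator lies between $\eta\max h$ and $\max h$. Taking $x=1$ shows that $\min h\ge\eta^2\max h$, and \eqref{eq:eta} follows.

We will need the following stability property. Its proof uses the swapping argument of van den Berg \cite{vdB}.

\begin{lemma}\label{lem:swap}
Let $\eta>0$, and let $p$ be the law of $(X_1,\dots,X_k)$ given $X_0=a$ and $X_{k+1}=b$. Let $\tilde p\propto pe^{\phi}$, where changing one coordinate changes $\phi$ by at most $\sigma$. Then the laws of the last coordinate satisfy
\[
\tilde p(x_k)\ge(1-\sigma\eta^{-6})p(x_k)\quad\text{and}\quad p(x_k)\ge(1-\sigma\eta^{-6})\tilde p(x_k).
\]
\end{lemma}

\begin{proof}
Take independent $Y\sim p$ and $\tilde Y\sim\tilde p$. Let $\ell\in[k]$ be the length of the longest final segment on which they disagree in every coordinate. Exchanging these segments is an involution on pairs of paths. It preserves $p(y)p(\tilde y)$, because the paths agree just before and just after the segment. It therefore multiplies the probability of a pair by at least $e^{-\sigma\ell}\ge1-\sigma\ell$. It also interchanges the events $\{Y_k=x\}$ and $\{\tilde Y_k=x\}$. Hence
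\[
\Pr(\tilde Y_k=x)\ge\E\big[(1-\sigma\ell)\mathbf 1\{Y_k=x\}\big],
\]
and the same holds with $Y$ and $\tilde Y$ interchanged. By \eqref{eq:eta}, each coordinate of $Y$ takes any given value with probability at least $\eta^6$, given the other coordinates. So $\Pr(\ell>j\mid Y_k,\tilde Y)\le(1-\eta^6)^j$ for $j\ge0$, and $\E[\ell\mid Y_k,\tilde Y]\le\eta^{-6}$.
\end{proof}

\subsection{ON-OFF Privacy Scheme}

Let $\Gamma=4\log(7N^2T^2/\delta)$. Put $s_0=0$, and let $s_{j+1}$ be the $(2^j+1)$-th OFF time after $s_j$. \emph{Epoch} $j$ consists of the times $s_j\le t<s_{j+1}$, truncated at $T$. Each epoch is \emph{idle} or \emph{active}, and epoch $0$ is idle.

Some times are declared \emph{hidden}, and at these times $Q_t=\cN$. All ON times, all the $s_j$, and all times in idle epochs are hidden. After each epoch, the user holds a private \emph{replica} $(X'_i:s_j\le i\le s_{j+1})$ of the requests. For an idle epoch, $X'_i=X_i$. In epoch $j\ge1$, with $s=s_j$ and $n=2^{j-1}$, the user proceeds as follows.

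\emph{Step 1: Samples.} Let $\mathcal I$ consist of the third, sixth, ninth, \dots\ of the $n$ OFF times strictly between $s_{j-1}$ and $s_j$. For each $a\in\cN$, form a list of the values $X'_i$ of the last replica, over those $i\in\mathcal I$ with $X'_{i-1}=a$ and $X'_{i+1}=1$.

\emph{Step 2: Parameters.} For $m\ge1$, let $\hat\beta_a$ be the empirical law of the first $m$ odd-numbered entries of list $a$, and put
\[
r=\sqrt{\Gamma/m},\qquad\hat\eta=\min_{a,x}\hat\beta_a(x)-r,\qquad\epsilon=65\,r\,\hat\eta^{-7}.
\]
Call $m$ \emph{admissible} if every list has at least $2m$ entries, $\hat\eta>0$, $\epsilon<1$, and $m\le\hat\eta^6n/16$. If no $m$ is admissible, the epoch is idle. Otherwise it is active, and the user takes the largest admissible $m$. We call the idle or active status, together with $(m,\hat\beta)$, the \emph{parameters} of the epoch.

In an active epoch, let $Z_a(x)$ count the symbol $x$ among the first $m$ even-numbered entries of list $a$. The user also hides every time that is more than $\sqrt m$ steps after the previous hidden time.

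\emph{Step 3: Summary.} At time $t$, let $\Phi(a,x)$ count the transitions from $a$ to $x$ in $X_s,\dots,X_{t+1}$. The user computes
\[
S_t=\big(Z_a(x)+\Phi(a,x)\big)_{a\in\cN,\,x\ne1},\qquad
\Sigma_t=\big((X_i:s\le i\le t,\ i\text{ hidden}),\ X_{t+1},\ S_t\big).
\]
Consider a path $\mathbf x=(x_s,\dots,x_{t+1})$ that agrees with the requests recorded in $\Sigma_t$, and let $\Phi_{\mathbf x}$ be its transition counts. Put $z_a(x)=S_t(a,x)-\Phi_{\mathbf x}(a,x)$ for $x\neq1$, and $z_a(1)=m-\sum_{x\ne1}z_a(x)$. Define a distribution on such paths by
\begin{equation}\label{eq:rho}
\rho(\mathbf x\mid\Sigma_t)\propto\prod_{a\in\cN}\binom{m}{z_a(1),\dots,z_a(N)},
\end{equation}
where a multinomial coefficient with a negative entry is zero. The true path has positive weight. Let $\rho_t$ be the marginal of $x_t$.

\emph{Step 4: Query.} Suppose that $t$ is not hidden, and let $k\le\sqrt m$ be its distance from the last hidden time. Define $\hat P_k$ by the formula for $P_k$, with $M$ replaced by $\hat A(a,x)=\hat\beta_a(x)/\hat\beta_a(1)$. Let $\hat\mu$ be a fixed minimizer for $C(\hat P_k)$, and put
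\[
\mu_t=(1-\epsilon)\hat\mu+\epsilon1_\cN.
\]
If $\mu_t$ covers $\rho_t$, the user takes a corresponding joint law of $(X,Q)$, determined by $(\rho_t,\mu_t)$, and draws $Q_t$ from it conditionally on $X=X_t$. Otherwise a \emph{failure} occurs and $Q_t=\cN$. At hidden times we set $\mu_t=1_\cN$.

\emph{Step 5: Replica.} At time $s_{j+1}$, the user draws the new replica from $\rho(\cdot\mid\Sigma_{s_{j+1}-1})$.

Decodability is immediate. For the analysis we introduce an \emph{ideal scheme}, which knows $M$ and need not be decodable. It differs in three ways.
\begin{itemize}
\item Each list $a$ is extended indefinitely with fresh samples from $\beta_a$.
\item The epoch is declared idle unless
\begin{equation}\label{eq:est}
|\hat\beta_a(x)-\beta_a(x)|\le r\quad\text{for all }a,x\text{ and all }m\le T.
\end{equation}
\item At a failure, $Q_t$ is drawn afresh from $\mu_t$.
\end{itemize}
Under \eqref{eq:est}, we have $\eta-2r\le\hat\eta\le\eta$. So in an active ideal epoch, $M$ is positive and $r<\eta^7/65$.

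\begin{proposition}\label{prop:ideal}
For every $M$, the following hold in the ideal scheme.
\begin{enumerate}
\item Each replica has the same law as the corresponding segment of requests.
\item The entries of the lists of epoch $j$ are independent, those of list $a$ have law $\beta_a$, and they are independent of $(X_i:i\ge s_j)$.
\item Given the parameters of its epoch, $Q_t$ has law $\mu_t$. In an active epoch, \eqref{eq:rho} is the true law of the path given $\Sigma_t$ and the parameters.
\item $Q_{[t]}$ is independent of $X_{\cB_t}$ for all $t$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:agree}
Run both schemes on the same requests and randomness. For every $M$, except with probability $p_{\rm f}\le5N^2T^2e^{-\Gamma/2}$, condition \eqref{eq:est} holds in all ideal epochs and the two schemes send the same queries.
\end{proposition}

Both propositions are proved at the end of this section.

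\subsection{Rate}

Let $M$ be positive. Constants in this subsection depend only on $M$. Since $N(T+1)p_{\rm f}\le1$, it suffices to consider the ideal scheme and epochs in which \eqref{eq:est} holds.

In an active epoch, $|\log(\hat A/A)|\le4r/\eta$ entrywise. Apply Lemma~\ref{lem:swap} with $\phi=\sum_i\log(\hat A/A)(x_i,x_{i+1})$ and $\sigma=16r/\eta$ to get
\begin{equation}\label{eq:hat}
\hat P_k\ge(1-16r\eta^{-7})P_k,\qquad P_k\ge(1-16r\eta^{-7})\hat P_k.
\end{equation}
By \eqref{eq:margin}, it follows that
\[
\E_{\mu_t}|Q|\le C(\hat P_k)+\epsilon N\le C(P_k)+2\epsilon N.
\]
At a hidden time the download is $N=C(P_0)$. The distance $k$ from the last hidden time is at most $t-\tau(t)$, and differs from it only if that hidden time is OFF. By \eqref{eq:mix}, replacing $t-\tau(t)$ by $k$ in the benchmark therefore costs $O(1)$ in total for each hidden OFF time.

Let $K_1$ be a large constant. If $n<K_1\Gamma$, the epoch has $O(n)$ OFF times and contributes $O(n)=O(\sqrt{n\Gamma})$. If $n\ge K_1\Gamma$, then $m_0=\lfloor(\eta/2)^6n/16\rfloor$ is admissible, and the chosen $m\ge m_0$ has $\hat\eta\ge\eta/2$. Thus $\epsilon=O(\sqrt{\Gamma/n})$, and the epoch has at most $1+2n/\sqrt m=O(\sqrt n)$ hidden OFF times. It again contributes $O(\sqrt{n\Gamma})$. Epoch $0$ contributes $O(1)$. Summing over the powers of two $n\le T$ gives
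\[
\Delta(M)=O(\sqrt{T\Gamma})=O\big(\sqrt{T\log(T/\delta)}\big).
\]

\subsection{Privacy}

Let $M$ be arbitrary, and denote the ideal queries by $Q^\circ_t$. Then
\[
I(X_{\cB_t};Q_{[t]})\le I(X_{\cB_t};Q^\circ_{[t]})+H(Q_{[t]}\mid Q^\circ_{[t]}).
\]
The first term is zero by Proposition~\ref{prop:ideal}. By Proposition~\ref{prop:agree} and Fano's inequality, the second is at most
\[
2\sqrt{p_{\rm f}}+N(T+1)p_{\rm f}\le3NT\sqrt{p_{\rm f}}\le7N^2T^2e^{-\Gamma/4}=\delta.
\]

\subsection{Proof of Proposition~\ref{prop:ideal}}

Let $V_j$ collect the parameters and queries of all epochs before $j$. Let $X^{(j)}$ collect the requests at ON times, at $s_0,\dots,s_j$, and at all times after $s_j$. We show by induction that $V_j$, $X^{(j)}$ and the lists of epoch $j$ are mutually independent, and that the lists have the stated law. For $j=0$ there is nothing to prove.

Assume the claim for $j$, and condition on $V_j$ and on the parameters of epoch $j$. The parameters depend only on the odd-numbered entries. So $X^{(j)}$ keeps its law and, if the epoch is active, the $Z_a$ are independent multinomial vectors with parameters $(m,\beta_a)$, independent of $X^{(j)}$.

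Suppose that the epoch is active. Since $A(a,1)=1$, the probability of a path $\mathbf x$ given $\Sigma_t$ is proportional to
\[
\prod_a\Big[\binom m{z_a}\prod_xA(a,x)^{\Phi_{\mathbf x}(a,x)}\beta_a(x)^{z_a(x)}\Big]
=\prod_a\Big[\binom m{z_a}\,\beta_a(1)^m\prod_{x\ne1}A(a,x)^{S_t(a,x)}\Big].
\]
Only the multinomial coefficients depend on $\mathbf x$. This proves that \eqref{eq:rho} is the true conditional law. Hence $Q_t$ has law $\mu_t$ given $\Sigma_t$, whether or not a failure occurs.

Next, we claim that $(Q_s,\dots,Q_t)$ is independent of $\Sigma_t$. This is clear for $t=s$. Suppose that it holds at $t-1$. The summary $\Sigma_{t-1}$ contains $X_t$, and the queries before time $t$ use no later request. By the Markov property, $(Q_s,\dots,Q_{t-1})$ is independent of $(\Sigma_{t-1},X_{t+1})$. This pair determines $(\Sigma_t,X_t)$, from which $Q_t$ is drawn. So $(Q_s,\dots,Q_{t-1})$ is independent of $(\Sigma_t,Q_t)$. Since $Q_t$ is independent of $\Sigma_t$, the claim follows.

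Let $X_{\rm out}$ be the part of $X^{(j)}$ outside $\{s,\dots,t+1\}$. Given $(X_s,X_{t+1})$, it is independent of $Z$, the path and the queries $Q_s,\dots,Q_t$. Hence these queries are independent of $(\Sigma_t,X_{\rm out})$, which determines $X_{\cB_t}$. The law of $X_{\cB_t}$ was not affected by our conditioning, so item 4 follows. In an idle epoch it is immediate.

Now let $\tilde X$ be $X^{(j)}$ with the segment from $s_j$ to $s_{j+1}$ replaced by its replica. In an active epoch, the replica is drawn from the true conditional law given $(\Sigma_t,X_{\rm out})$, where $t=s_{j+1}-1$. Thus, whatever the parameters, $\tilde X$ has the law of $X^{(j)}$ and is independent of the queries of the epoch. Removing the conditioning, we obtain item 1 and see that $\tilde X$ is independent of $V_{j+1}$.

Finally, consider the set $\mathcal I$ used in epoch $j+1$. No two of its elements are adjacent. So, given the coordinates of $\tilde X$ outside $\mathcal I$, the extended lists consist of independent samples from the $\beta_a$. These coordinates include $X^{(j+1)}$, because the replica agrees with the requests at hidden times. This completes the induction.

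\subsection{Proof of Proposition~\ref{prop:agree}}

Consider three bad events in the ideal scheme.

\emph{(i) Condition \eqref{eq:est} fails.} By Hoeffding's inequality, this has probability at most $2N^2Te^{-2\Gamma}$ per epoch.

\emph{(ii) We have $\eta^6n\ge16\Gamma$, and some list has fewer than $\eta^6n/8$ entries before extension.} The elements of $\mathcal I$ are at least three apart. By \eqref{eq:eta}, the length of each list stochastically dominates a binomial variable with $\lfloor n/3\rfloor\ge n/4$ trials and success probability $\eta^6$. By the Chernoff bound, this event has probability at most $Ne^{-\eta^6n/32}\le Ne^{-\Gamma/2}$ per epoch.

\emph{(iii) A failure occurs.} Condition on the parameters of an active epoch, and let $t$ be a time that is not hidden. Let $\cE$ be the event that $|Z_a(x)-m\beta_a(x)|\le mr$ for all $a,x$. Then $\Pr(\cE^c)\le2N^2e^{-2\Gamma}$.

Let $G=(\Sigma_t,X_s,\dots,X_{t-k})$ and $U=(X_{t-k},X_{t+1})$. Given $G$, the law of $(X_{t-k+1},\dots,X_t)$ has the form $\tilde p$ of Lemma~\ref{lem:swap}, with
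\[
\phi(y)=\log p_Z(z(y)).
\]
Here $p_Z$ is the probability mass function of $Z$, and $z(y)$ is computed from $y$ as in Step 3. Only $k+1\le2mr$ transitions depend on $y$. So, on $\cE$, every $y$ satisfies
\begin{equation}\label{eq:z}
|z_a(x)-m\beta_a(x)|\le3mr\quad\text{for all }a,x.
\end{equation}

Changing one coordinate of $y$ removes two transitions and then adds two. Each of these four operations moves at most one unit within one vector $z_a$, and \eqref{eq:z} holds at the intermediate stages too. A move from $x$ to $x'$, turning $z$ into $z'$, multiplies $p_Z$ by
\[
\frac{z_a(x)}{m\beta_a(x)}\Big/\frac{z'_a(x')}{m\beta_a(x')}.
\]
Both fractions are within $3r/\eta\le\frac12$ of $1$, so the move changes $\log p_Z$ by at most $12r/\eta$. Lemma~\ref{lem:swap} with $\sigma=48r/\eta$ shows that, on $\cE$,
\[
\Pr(X_t=x\mid G)\ge(1-48r\eta^{-7})P_k(U,x).
\]
Taking expectations given $\Sigma_t$ and using \eqref{eq:hat}, we get
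\[
\rho_t(x)\ge\Pr(\cE\mid\Sigma_t)\,(1-64r\eta^{-7})\,\hat P_k(U,x).
\]
If $\Pr(\cE^c\mid\Sigma_t)\le r$, then $\rho_t\ge(1-\epsilon)\hat P_k(U,\cdot)$, and $\mu_t$ covers $\rho_t$ by \eqref{eq:margin}. By Markov's inequality, a failure at time $t$ has probability at most $\Pr(\cE^c)/r\le2N^2Te^{-2\Gamma}$.

Outside (i), every $m$ that is admissible for the extended lists satisfies $\Gamma<m\le\eta^6n/16$. Outside (ii) as well, it is admissible for the original lists. The two schemes then choose the same parameters and the same $Z$, and outside (iii) they send the same queries. A union bound over at most $T$ epochs and $T$ times completes the proof.

\section{Proof of Theorem~\ref{thm:main}: Converse}\label{sec:conv}

Write $P=M^*$ and $C=C(P)$. In this section, channels map $\cN$ to $\cN$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the entrywise $\ell_1$ norm and inner product. Constants may depend on $M$, $\mathcal M$, $p_0$ and $\omega$.

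The value $C$ is the least expected size of $\{X^u:u\in\cN\}$ over all couplings with $X^u\sim P(u,\cdot)$, a problem also studied in \cite{Phan}. Indeed, the law of this set covers $P$. Conversely, from a covering query one can draw all the $X^u$ inside $Q$. By linear programming duality, there is a matrix $\lambda$ with
\begin{equation}\label{eq:dual}
\langle\lambda,P\rangle=C,\qquad\sum_u\max_{x\in q}\lambda(u,x)\le|q|\quad\text{for all }q\in\cQ.
\end{equation}
In particular, $\E_\mu|Q|\ge\langle\lambda,\tilde P\rangle$ whenever $\mu$ covers a channel $\tilde P$.

We may assume that some row of $\lambda$ is not constant. Otherwise, \eqref{eq:dual} with $|q|=1$ gives $C=1$. All rows of $P$ are then equal, so $P$ has trace $1$ and the identity matrix satisfies \eqref{eq:dual}. Define
\[
g(u,x)=\frac{\lambda(u,x)-\sum_yP(u,y)\lambda(u,y)}{\pi(u)},\qquad
V=\sum_{u,x}\pi(u)P(u,x)g(u,x)^2>0.
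\]

\begin{proposition}\label{prop:mgf}
There are $v\in(0,V)$, $\gamma_0>0$ and $K_2$ such that the following holds. If $\mu$ covers a channel $\tilde P$, the channel $P'$ satisfies $\|P'-P\|\le\gamma_0$, and $0\le\gamma\le\gamma_0$, then
\[
\log\E_\mu e^{-\gamma|Q|}\le-\gamma\langle\lambda,P'\rangle+\gamma^2v/2+K_2\gamma\|\tilde P-P'\|.
\]
\end{proposition}

\begin{proposition}\label{prop:feas}
There is a constant $K_3$ such that the following holds for all $M'$ close enough to $M$. If a scheme is $\delta$-private for $M'$, then under $M'$ the law of $Q_t$ given $Q_{[t-1]}$ covers a channel $\tilde P_t$ determined by $Q_{[t-1]}$, and
\[
\sum_{t=1}^T\|\tilde P_t-M'^*\|\le K_3+W,\qquad W\ge0,\quad\E_{M'}W\le K_3T\sqrt\delta.
\]
\end{proposition}

The strict inequality $v<V$ drives the converse. We first derive the bound and then prove the propositions.

\subsection{Lower Bound}

Increasing $\delta$ if necessary, assume that $e^{-T}\le\delta\le T^{-2}$. Fix $\kappa\in(0,\frac12)$ with $(1-2\kappa)^2V/v\ge1+2\kappa$. For a small constant $c>0$, put
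\[
\theta=c\sqrt{\frac{\log(1/\delta)}T}\le c,\qquad E=\frac{T\theta^2V}2=\frac{c^2V}{2}\log\frac1\delta.
\]
As $T\to\infty$, we have $E\to\infty$ and $\sqrt T=o(\theta T)$, uniformly in $\delta$.

Let $P'(u,x)=P(u,x)(1+\theta g(u,x))$. For small $c$, this is a positive transition matrix, and its time reversal $M'=P'^*$ lies in $\mathcal M$. We have $M'^*=P'$ and $\langle\lambda,P'\rangle=C+\theta V$. Let
\[
Y=\sum_{t=1}^T|Q_t|,\qquad\cA=\{Y\le T(C+\kappa\theta V)\}.
\]
We assume that $\Delta(M)\le\kappa\theta VT/4$ and derive a contradiction for large $T$.

\emph{The event $\cA$ is likely under $M$.} By Proposition~\ref{prop:feas} for $M$ and \eqref{eq:dual}, the sum of the conditional means of the $|Q_t|$ is at least $TC-O(1+W)$, where $\E_MW=O(1)$. This sum differs from $Y$ by a martingale with bounded increments. Hence $\E_M(TC-Y)^+=O(\sqrt T)$. By \eqref{eq:mix}, $\E_MY=TC+\Delta(M)+O(1)$, so
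\[
\E_M(Y-TC)^+\le\Delta(M)+O(\sqrt T).
\]
Markov's inequality gives $\Pr_M(\cA)\ge\frac23$ for large $T$.

\emph{The requests make $\cA$ not too unlikely under $M'$.} The log-likelihood ratio of $X_{[T+\omega]}$ between $M$ and $M'$ is
\[
\cL=-\sum_{t<T+\omega}\log\big(1+\theta g(X_{t+1},X_t)\big)+O(1),
\]
because the stationary probabilities telescope. In stationarity under $M$, the variable $g(X_{t+1},X_t)$ has mean $0$ and second moment $V$. By geometric mixing and Chebyshev's inequality, $\sum g=O(\sqrt T)$ and $\sum g^2=TV+O(\sqrt T)$ with probability at least $\frac23$. Use $-\log(1+z)\le-z+z^2/2+|z|^3$ for $|z|\le\frac12$. On this event,
\[
\cL\le(1+O(c))E+O(\sqrt E+1)\le(1+\kappa)E
\]
for small $c$ and large $T$. The scheme does not depend on the matrix, so
\begin{equation}\label{eq:low}
\Pr\nolimits_{M'}(\cA)=\E_M\big[e^{-\cL}\mathbf 1_{\cA}\big]\ge\tfrac13e^{-(1+\kappa)E}.
\end{equation}

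\emph{Privacy makes $\cA$ much less likely under $M'$.} Apply Proposition~\ref{prop:feas} to $M'$, and take $\gamma=(1-2\kappa)\theta V/v$. Using Proposition~\ref{prop:mgf} conditionally at each time gives
\[
\E_{M'}\exp\Big(-\gamma Y+\gamma T(C+\theta V)-\frac{T\gamma^2v}2-K_2\gamma\sum_{t=1}^T\|\tilde P_t-P'\|\Big)\le1.
\]
For large $T$, we have $K_2(K_3+\sqrt T)\le\kappa\theta VT$. So on $\cA\cap\{W\le\sqrt T\}$ the exponent is at least
\[
\gamma(1-2\kappa)\theta VT-\frac{T\gamma^2v}2=(1-2\kappa)^2\frac VvE\ge(1+2\kappa)E.
\]
Also $\Pr_{M'}(W>\sqrt T)\le K_3\sqrt{T\delta}\le K_3\delta^{1/4}$, and $\delta^{1/4}\le e^{-(1+2\kappa)E}$ for small $c$. Therefore
\[
\Pr\nolimits_{M'}(\cA)\le(1+K_3)e^{-(1+2\kappa)E}.
\]
This contradicts \eqref{eq:low} for large $T$. Part (b) follows with $c_0=\kappa Vc/4$.

\subsection{Proof of Proposition~\ref{prop:mgf}}

We first show that
\begin{equation}\label{eq:var}
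\mu\text{ covers }P\ \text{ and }\ \E_\mu|Q|=C\quad\Longrightarrow\quad\Var_\mu|Q|<V.
\end{equation}
Draw $U\sim\pi$, and given $U$, draw $X\sim P(U,\cdot)$ and $Q\sim\mu$ with $X\in Q$. Then $Q$ is independent of $U$. For $\mu(q)>0$, \eqref{eq:dual} gives
\[
\E[g(U,X)\mid Q=q]=\sum_u\E[\lambda(u,X)\mid U=u,Q=q]-C\le|q|-C.
\]
Both sides have mean zero, so equality holds. This has two consequences. First, $X$ almost surely maximizes $g(U,\cdot)$ over $Q$. Second, $\Var|Q|\le V$, with equality only if $g(U,X)=|Q|-C$ almost surely.

Suppose that equality holds, and fix $u,u',x$. Since $P(u,x)>0$, there is $q\ni x$ with $\mu(q)>0$ and $g(u,x)=|q|-C$. The event $\{U=u',Q=q\}$ also has positive probability, so
\[
g(u',x)\le\max_{y\in q}g(u',y)=|q|-C=g(u,x).
\]
By symmetry, $g(u,x)$ does not depend on $u$. Averaging over $u\sim\pi$ and using \eqref{eq:dual} with $q=\{x\}$, we obtain
\[
g(u,x)=\sum_{u'}\lambda(u',x)-C\le1-C\le0.
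\]
Since $g$ has mean zero, it vanishes. This contradicts $V>0$ and proves \eqref{eq:var}.

By compactness, there are $\zeta>0$ and $0\le v_0<V$ such that $\Var_\mu|Q|\le v_0$ whenever $\mu$ covers some $\tilde P$ with $\|\tilde P-P\|\le2\zeta$ and $\E_\mu|Q|\le C+2\zeta$. Fix $v\in(v_0,V)$. Take $\gamma_0\le\zeta$ small enough that $\langle\lambda,P'\rangle\le C+\zeta$, and take $K_2\ge\max\{N/\zeta,\max|\lambda|\}$.

If $\|\tilde P-P'\|>\zeta$, the claimed bound is nonnegative, since $\langle\lambda,P'\rangle\le N$, and there is nothing to prove. Otherwise, use the expansion
\[
\log\E_\mu e^{-\gamma|Q|}=-\gamma\E_\mu|Q|+\tfrac12\gamma^2\Var_\mu|Q|+O(\gamma^3),
\]
which is uniform in $\mu$. If $\E_\mu|Q|>C+2\zeta$, then $\E_\mu|Q|\ge\langle\lambda,P'\rangle+\zeta$, and $\gamma\zeta$ absorbs the higher-order terms for small $\gamma_0$. If not, the variance is at most $v_0$ and
\[
\E_\mu|Q|\ge\langle\lambda,\tilde P\rangle\ge\langle\lambda,P'\rangle-K_2\|\tilde P-P'\|.
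\]
The bound again follows for small $\gamma_0$.

\subsection{Proof of Proposition~\ref{prop:feas}}

Write $h,q,x,u$ for the values of $Q_{[t-1]},Q_t,X_t,X_{t+1}$, and $p$ for probabilities under $M'$. Define
\[
\tilde P_t(u,x)=\sum_qp(q|h)\,p(x|h,q,u),
\]
where $p(\cdot|h,q,u)$ is uniform on $q$ if the condition has probability zero. By construction, $p(\cdot|h)$ covers $\tilde P_t$.

By privacy at time $t$ and Pinsker's inequality, $p(h,q,u)$ is within $\sqrt{2\delta}$ of $p(h,q)p(u)$ in $\ell_1$. Hence $p(h,u,x)$ is within $\sqrt{2\delta}$ of $p(h)p(u)\tilde P_t(u,x)$. By privacy at time $t-1$, it is also within $\sqrt{2\delta}$ of $p(h)p(u)p(x|u)$. Since $p(u)\ge\min M'$, the variable
\[
W_t=\sum_{u,x}|\tilde P_t(u,x)-p(x|u)|
\]
has mean at most $2\sqrt{2\delta}/\min M'$. Finally, $p(x|u)$ converges to $M'^*(u,x)$ geometrically in $t$, uniformly for $M'$ near $M$. Take $W=\sum_tW_t$.

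\section{Proof of Theorem~\ref{thm:perfect}}

Fix $t$ and a value $h$ of $Q_{[t]}$. Its probability $c_h(s)$ under $M_s$ is a polynomial in $s$. Also fix $X_0=a$, $X_{t+1}=b$ and the values of $X_{t+2},\dots,X_{t+\omega}$. Summing over $X_1,\dots,X_t$ and the training record, we can write the conditional probability of $h$ as $f(s)/M_s^{t+1}(a,b)$, where $f$ is a polynomial of degree at most $t+1+n$. Perfect privacy gives
\begin{equation}\label{eq:poly}
f(s)=c_h(s)\,M_s^{t+1}(a,b)
\end{equation}
for infinitely many $s$, and hence identically.

The coefficient of $s^{t+1}$ in $M_s^{t+1}$ is $(M-I)^{t+1}$. It is nonzero, because $M-I$ has negative trace and so is not nilpotent. Choosing $(a,b)$ at a nonzero entry shows that
\[
\deg c_h\le n.
\]
This step uses the protection of both a past request and the future.

Since \eqref{eq:poly} holds identically, $Q_{[t]}$ is independent of $(X_0,X_{t+1},X_{t+2},\dots)$ for every $s\in(0,1]$ and every $t$. In particular, $Q_0=\cN$. For $t\ge1$ and $x\in\cN$, we have under $M_s$
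\begin{align*}
\Pr(x\notin Q_t\mid Q_{[t-1]})
&\overset{(a)}=\Pr(x\notin Q_t\mid Q_{[t-1]},X_{t+1}=x)\\
&\overset{(b)}\le\Pr(X_t\ne x\mid X_{t+1}=x)
\overset{(c)}\le\frac{s}{\pi(x)\min p_0}.
\end{align*}
Here (a) is privacy at time $t$, (b) uses decodability and privacy at time $t-1$, and (c) holds because $\pi$ is stationary for $M_s$ and $p_0\ge(\min p_0)\pi$. So $\Pr(Q_t\ne\cN\mid Q_{[t-1]})\le K_4s$ for a constant $K_4\ge1$. For $1\le j\le T$, it follows that
\[
f_j(s):=\Pr\nolimits_{M_s}(J\ge j)\le\binom Tj(K_4s)^j\le\Big(\frac{eK_4Ts}j\Big)^j.
\]
Each $f_j$ is a polynomial of degree at most $n$. If $n=0$, then $f_1$ is constant, and letting $s\to0$ shows that it is zero.

Now let $1\le n\le T$, the case $n>T$ being trivial. We have $0\le f_j\le e^{-j}$ on $[0,s_*]$, where $s_*=j/(e^2K_4T)$. A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2y)^n$ at any $y\ge1$, by the extremal property of Chebyshev polynomials \cite{Rivlin}. Therefore, for $j\ge n$,
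\[
f_j(1)\le(4/s_*)^ne^{-j}\le(4e^2K_4T/n)^ne^{-j}.
\]
Summing $\min\{1,f_j(1)\}$ over $j$ gives $\E_MJ\le n\log(4e^2K_4T/n)+O(1)$, as required.

\section{Proof of Theorem~\ref{thm:two}}

\subsection{Achievability}

Fix $\epsilon\in(0,\frac12)$, and let $(\mu,\nu)$ attain \eqref{eq:two}. We first move this pair away from the boundary. Let $\sigma$ be half the smallest entry of $M^*$ and $M'^*$. Let $\mu_0$ be the mixture of the uniform law on $\cQ$, with weight $\sigma$, and $1_\cN$. Then $\mu_0$ covers any distribution with entries at least $\sigma$: in the uniform component draw $X$ uniformly from $Q$, and assign the remaining mass to $\cN$. Put
\[
\mu_\epsilon=(1-\epsilon)\mu+\epsilon\mu_0,\qquad\nu_\epsilon=(1-\epsilon)\nu+\epsilon\mu_0.
\]
By convexity, $D(\mu_\epsilon\|\nu_\epsilon)<D(M\|M')$.

For large $t$, each row of $P_t$ is a mixture, with weights $1-\epsilon$ and $\epsilon$, of a row of $M^*$ and a distribution with entries at least $\sigma$. So there is an encoder $w(q|x_0,x_t,x_{t+1})$ whose output under $M$ has law $\mu_\epsilon$ given $(X_0,X_{t+1})$. It vanishes for $q\not\ni x_t$ and is at least $\sigma'=\epsilon\sigma/(N2^N)$ for $q\ni x_t$. Define $w'$ likewise from $M'$ and $\nu_\epsilon$.

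We next show how to imitate $w$ under $M$ and $w'$ under $M'$ exactly. Let $h$ be the value of the history of earlier outputs, and suppose that this history is independent of $(X_0,X_t,X_{t+1})$ under both matrices. Let $\cL_t$ and $\cL(h)$ be the log-likelihood ratios, between $M$ and $M'$, of $X_{[t+1]}$ and of $h$. The conditional log-likelihood ratio of $X_{[t+1]}$ given $h$ is $\cL_t-\cL(h)$. The user guesses $M$ if this is nonnegative, and $M'$ otherwise. Given $h$, the two error probabilities sum to
\begin{equation}\label{eq:err}
\E_M\big[\min\{1,e^{\cL(h)-\cL_t}\}\,\big|\,h\big].
\end{equation}

Let $e_0$ and $e_1$ be the error probabilities under $M$ and $M'$ given $(h,x_0,x_t,x_{t+1})$. They are at most a constant times \eqref{eq:err}, because each triple has probability bounded away from zero given $h$. Call $h$ \emph{good} if $e_0,e_1\le\sigma'/4$ for all triples. For good $h$, the user applies the encoder
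\[
w+\frac{e_0(w-w')}{1-e_0-e_1}\ \text{ on guessing }M,\qquad
w'+\frac{e_1(w'-w)}{1-e_0-e_1}\ \text{ on guessing }M'.
\]
Both are probability distributions supported on $\{q:x_t\in q\}$. Their mixture with weights $(1-e_0,e_0)$ is $w$, and with weights $(e_1,1-e_1)$ it is $w'$. If $h$ is not good, the user sends $\cN$. In either case, and under either matrix, the law of the output given $(h,X_0,X_{t+1})$ depends only on $h$. By induction and the Markov property, privacy is perfect for both matrices.

The complete scheme sends $\cN$ up to a large time $t_0$, at which the trivial history is good. At time $t_0$, it uses the same device to generate a bit that equals $0$ with probability $1-\epsilon$ under $M$ and with probability $\epsilon$ under $M'$, independently of $(X_0,X_{t_0+1})$. We include this bit in the history. If it is $0$, the user continues as above. If it is $1$, the user interchanges the roles of $M$ and $M'$.

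Work under $M$, on the event that the bit is $0$. The increments of $\cL(h)$ are bounded, and after time $t_0$ they have conditional mean $0$ or $D(\mu_\epsilon\|\nu_\epsilon)$. On the other hand, $\cL_t/t\to D(M\|M')$. Hence $\cL_t-\cL(h)\to\infty$ in probability, and the history is good with probability tending to one. It follows that
\[
\limsup_{t\to\infty}\E_M|Q_t|\le C(M|M')+2\epsilon N.
\]
The symmetric bound holds under $M'$. Finally, let $\epsilon\to0$ slowly with $T$.

\subsection{Converse}

Let $\mu_t$ and $\nu_t$ be the laws of $Q_t$ given $Q_{[t-1]}$ under $M$ and $M'$. The same histories have positive probability under both matrices. Put
\[
\bar\mu=\frac1T\sum_{t=1}^T\E_M\mu_t,\qquad\bar\nu=\frac1T\sum_{t=1}^T\E_M\nu_t.
\]
Apply Proposition~\ref{prop:feas} with $\delta=0$ to each matrix. Since covering is preserved by mixtures, $\bar\mu$ and $\bar\nu$ cover channels within $O(1/T)$ of $M^*$ and $M'^*$. By convexity, the chain rule and data processing,
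\[
D(\bar\mu\|\bar\nu)\le\frac1T\sum_{t=1}^T\E_MD(\mu_t\|\nu_t)
\le\frac1TD\big(p_M(X_{[T+\omega]})\,\big\|\,p_{M'}(X_{[T+\omega]})\big).
\]
The right side tends to $D(M\|M')$. By compactness and lower semicontinuity of divergence, every limit point of $(\bar\mu,\bar\nu)$ is feasible in \eqref{eq:two}. The average download under $M$ is $\E_{\bar\mu}|Q|$, which completes the proof.

\section{Conclusion and discussion}

We have studied ON-OFF privacy for past and future requests when the transition matrix is unknown. Perfect privacy over an open set of matrices allows no saving at all. Any subexponentially small leakage restores the known-matrix rate for every positive matrix, with a window of one. For $\delta\le T^{-2}$ and a fixed window, the optimal excess download in the worst case over the modes has order $\min\{T,\sqrt{T\log(1/\delta)}\}$.

Several questions remain. The constants in Theorem~\ref{thm:main} depend on $M$ and do not match. Our scheme is private for matrices with zero entries, but we give no rate guarantee for them. It also solves the linear program of \cite{TIFS}, whose size is exponential in $N$. Finally, with three or more candidates, the converse of Theorem~\ref{thm:two} gives one divergence constraint for each alternative, and we do not know whether these constraints are sufficient.

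\end{document}
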